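\documentclass[]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Deducing Truth from a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why do three noisy reports determine an unknown source? N\"otzel and Swetly proved that a strictly positive distribution on a finite alphabet, observed through $K\geq3$ independent, invertible and otherwise unknown channels, is determined by the output statistics up to a permutation, and so are the channels.

We prove their theorem for every $K\geq3$ by contracting its defining equation once. One output isolates a term on the left, a second isolates a term on the right, and a third compares the two. We need no eigenvectors, no ranks and no lemma on product vectors, only the fact that $L-1$ homogeneous linear equations in $L$ unknowns have a nonzero solution. The same step also proves the more general uniqueness theorem of Jennrich and Harshman.
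\end{abstract}

\section{Introduction}
Can two different accounts of an event explain the same testimony?

Suppose that $K$ agents report on an event drawn from a distribution $p$ on $\{1,\ldots,L\}$. Each agent distorts the event through a channel, independently of the others. An observer who knows only the joint distribution of the reports wishes to recover $p$ and the channels. N\"otzel and Swetly \cite{ns} call this a dependent component system. Their main result, \cite[Theorem 1]{ns}, says that if $p$ is strictly positive, the channels are invertible and $K\geq3$, then only the names of the events remain unknown.

Two explanations of the same reports give an equality between two sums, each of $L$ product terms. The task is to match these terms, and we do it as follows.

\emph{We spend one agent on deleting all terms but one from the first sum, and another on deleting all terms but one from the second. What is left is an equality between the behaviour of a third agent in the two explanations.}

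\medskip
\noindent{\bf Outline of the paper.} Sections \ref{sec:notation} and \ref{sec:definitions} fix the language. Section \ref{sec:results} states the theorem of \cite{ns} and its classical generalization. Section \ref{sec:proofs} proves each of them from scratch. The appendix translates the generalization into a statement about channels.

\subsection{Historical notes and connections to earlier proofs}
Neither theorem below is new. In tensor language they go back to Jennrich and Harshman \cite{harshman70,harshman72}, and they are special cases of Kruskal's theorem \cite{kruskal}. For their statistical use see \cite{chang,amr}. Kruskal's theorem has received several further proofs \cite{rhodes,landsberg,lp,bss,bl}, which need more work because they prove more. For the case treated here, three shorter routes are relevant.

\emph{The original proof} \cite{ns} is written out for $K=3$. It shows from the pair marginals that three unknown matrices coincide. It then rescales this matrix by square roots to make it orthogonal, and finally analyses a system of cubic equations for its entries.

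\emph{The spectral proof} finds an invertible slice of the tensor, divides the other slices by it, and identifies the joint eigenspaces of the quotients. A concise version is \cite[Lemma 1 and Corollary 2]{rhodes}.

\emph{The rank-one proof} is the closest to ours. It appears in the work of Elby and Bub \cite{eb} and, recently, of Koiran and Oliveira \cite[Appendix B]{ko}. Kirkpatrick's version \cite[Lemma A and Theorem A]{kirkpatrick} is the shortest earlier proof that we know. This route rests on two intermediate statements. The first is that the two decompositions span the same subspace, so that one can be expanded in the other. The second is a lemma saying that a combination of suitably independent product vectors is a product only if it has a single term. Kirkpatrick also assumes linear independence in both decompositions.

Our proof uses neither intermediate statement and assumes no independence in the second decomposition. Its tool is old: deleting summands by linear forms underlies Kruskal's permutation lemma, and it is done in several factors at once in \cite{rhodes,landsberg}; see also \cite[Section 3]{bl}. In those proofs it prepares a rank or eigenspace argument, or aligns factors that have already been identified. Likewise, N\"otzel and Winter \cite{nw} use one output to bias the source seen by the others. Our contribution is the observation that two forms, \emph{one adapted to each decomposition}, identify the factors with no further argument. Landsberg \cite{landsberg} remarks without proof that the square case is easy, so experts may know this shortcut, but we have not seen it in print.

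\section{Notation and multilinear framework}\label{sec:notation}
\subsection{Notation}
Let $[L]:=\{1,\ldots,L\}$. We identify functions on $[L]$ with vectors in $\mathbb R^L$, with standard basis $\delta_1,\ldots,\delta_L$ and standard scalar product $\langle\cdot,\cdot\rangle$. The probability distributions on $[L]$ form the set $\mathfrak P([L])$. The strictly positive ones form $\mathfrak P_>([L])$, and those with $p(1)>\ldots>p(L)$ form $\mathfrak P^\downarrow([L])$.

Let $M_1(L)$ be the set of real $L\times L$ matrices $X$ in which every column $X\delta_j$ has entry sum $1$. Such a matrix may be singular and may have negative entries. Those with nonnegative entries are the channels, and they form the set $\mathcal W([L],[L])$.

We identify a map $\sigma:[L]\to[L]$ with the channel $\delta_j\mapsto\delta_{\sigma(j)}$. Thus a permutation $\tau\in S_L$ acts by $\tau(p)(i)=p(\tau^{-1}(i))$.

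\subsection{Multilinear framework}
Elements of $(\mathbb R^L)^{\otimes K}$ are real functions of $(y_1,\ldots,y_K)\in[L]^K$. To \emph{contract the $k$-th factor with $f\in\mathbb R^L$} means to multiply by $f(y_k)$ and sum over $y_k$. This operation is linear, and in a product $v_1\otimes\ldots\otimes v_K$ it replaces the factor $v_k$ by the number $\langle f,v_k\rangle$.

\section{Definitions}\label{sec:definitions}
The following notions are those of \cite{ns}.
\begin{definition}[Dependent component system]
A dependent component system is a tuple $(p,T_1,\ldots,T_K)$ with $p\in\mathfrak P([L])$ and $T_1,\ldots,T_K\in\mathcal W([L],[L])$. Its output distribution is
\begin{align}
\Theta(p,T_1,\ldots,T_K):=\sum_{i=1}^Lp(i)\,T_1\delta_i\otimes\ldots\otimes T_K\delta_i.
\end{align}
\end{definition}
We write $\mathcal A$ for the set of systems in which $p\in\mathfrak P^\downarrow([L])\cap\mathfrak P_>([L])$ and every $T_k$ is an invertible matrix.

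\section{Main results, examples}\label{sec:results}
\begin{theorem}[Uniqueness of the solution, \cite{ns}]\label{thm:main}
Let $K\geq3$ and $p\in\mathfrak P_>([L])$. The equation
\begin{align}\label{eq:main}
\sum_{i=1}^Lp(i)\,\delta_i^{\otimes K}=\sum_{j=1}^Lp'(j)\,X_1\delta_j\otimes\ldots\otimes X_K\delta_j
\end{align}
has exactly $L!$ solutions with $X_1,\ldots,X_K\in M_1(L)$ and $p'\in\mathfrak P([L])$, namely
\begin{align}\label{eq:solutions}
X_1=\ldots=X_K=\tau^{-1},\quad p'=\tau(p)\qquad(\tau\in S_L).
\end{align}
Consequently, there are maps $\Theta':\mathfrak P([L]^K)\to\mathfrak P^\downarrow([L])$ and $\Theta'':\mathfrak P([L]^K)\to\mathcal A$ such that every system $\mathcal S=(p,T_1,\ldots,T_K)\in\mathcal A$ satisfies
\begin{align}\label{eq:inverse}
\Theta'(\Theta(\mathcal S))=p,\qquad\Theta''(\Theta(\mathcal S))=\mathcal S.
\end{align}
\end{theorem}

\begin{remark}
In \cite{ns}, $p'$ is assumed strictly positive, and the proof uses that the $X_k$ are invertible. We assume neither. Since the solutions \eqref{eq:solutions} have both properties, the original statement is included.
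\end{remark}

\begin{example}[Two agents]
Let $K=L=2$, let $p=p'$ be uniform, and let $B$ be a binary symmetric channel with flip probability in $(0,\frac12)$. Then $X_1=B$ and $X_2=B^{-1}$ solve \eqref{eq:main}, because $X_1X_2^\top$ is the identity. So the third agent cannot be spared.
\end{example}

The spectral and rank-one proofs yield more than Theorem \ref{thm:main}. To show that our saving does not come from the special form of \eqref{eq:main}, we also prove the general statement.

\begin{theorem}[Jennrich, Harshman]\label{thm:general}
Consider three real vector spaces of finite dimension. Let $a_1,\ldots,a_L$ be linearly independent in the first and $b_1,\ldots,b_L$ linearly independent in the second. Let $c_1,\ldots,c_L$ be nonzero vectors in the third, no two of them proportional. If
\begin{align}\label{eq:general}
\sum_{i=1}^La_i\otimes b_i\otimes c_i=\sum_{j=1}^La'_j\otimes b'_j\otimes c'_j
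\end{align}
for some vectors $a'_j,b'_j,c'_j$, then the two sums have the same terms, up to order.
\end{theorem}

\section{Proofs}\label{sec:proofs}
\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Assume \eqref{eq:main} and fix $j\in[L]$. Choose a nonzero $f\in\mathbb R^L$ orthogonal to the $L-1$ vectors $X_1\delta_m$, $m\neq j$, and choose $i$ with $f(i)\neq0$.

Let $k\geq2$. In \eqref{eq:main}, contract the first factor with $f$, keep the $k$-th factor, and contract the other $K-2\geq1$ factors with $\delta_i$. On the left, $\delta_i$ deletes every term but the $i$-th. On the right, $f$ deletes every term but the $j$-th. Hence
\begin{align}\label{eq:key}
p(i)f(i)\,\delta_i=c\,X_k\delta_j
\end{align}
for some number $c$. Summing the entries gives $c=p(i)f(i)\neq0$, so $X_k\delta_j=\delta_i$.

The index $i=:\sigma(j)$ was chosen before $k$. Therefore $X_2=\ldots=X_K=\sigma$ for a map $\sigma:[L]\to[L]$. Exchanging the roles of the first two factors gives $X_1=X_3$ as well. The entry $(i,\ldots,i)$ of \eqref{eq:main} now reads
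\begin{align}
p(i)=\sum_{j:\,\sigma(j)=i}p'(j)\qquad\text{for all }i\in[L].
\end{align}
As $p$ is strictly positive, $\sigma$ is onto and thus a permutation, and \eqref{eq:solutions} holds with $\tau=\sigma^{-1}$. Conversely, the $L!$ tuples \eqref{eq:solutions} are distinct, and each turns the right side of \eqref{eq:main} into a reordering of the left. This proves the first assertion.

For the consequence, let two systems $(p,V_1,\ldots,V_K)$ and $(p',W_1,\ldots,W_K)$ in $\mathcal A$ have the same output. Applying $V_1^{-1}\otimes\ldots\otimes V_K^{-1}$ gives \eqref{eq:main} with $X_k=V_k^{-1}W_k$. These matrices lie in $M_1(L)$, because channels preserve entry sums and hence so do their inverses. Thus $W_k=V_k\tau^{-1}$ for all $k$, and $p'=\tau(p)$. Both $p$ and $p'$ are strictly decreasing, so $\tau$ is the identity. Hence $\Theta$ is injective on $\mathcal A$. Let $\Theta''$ be its inverse on $\Theta(\mathcal A)$ and a fixed element of $\mathcal A$ elsewhere, and let $\Theta'$ be the first component of $\Theta''$. Then \eqref{eq:inverse} holds.
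\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:general}}]
Choose linear forms $g_i$ with $g_i(b_i)=1$ and $g_i(b_m)=0$ for $m\neq i$. Fix $j$. The span of the $L-1$ vectors $a'_m$, $m\neq j$, cannot contain all the $a_i$. So some linear form $f$ vanishes on this span but not on all the $a_i$. Applying $f$ and $g_i$ to the first two factors of \eqref{eq:general} gives the counterpart of \eqref{eq:key},
\begin{align}
f(a_i)\,c_i=f(a'_j)\,g_i(b'_j)\,c'_j\qquad\text{for all }i\in[L].
\end{align}
Every $c_i$ with $f(a_i)\neq0$ is therefore a multiple of $c'_j$, so there is exactly one such index $i=:\sigma(j)$. Applying only $f$ to \eqref{eq:general} now gives
\begin{align}
0\neq f(a_{\sigma(j)})\,b_{\sigma(j)}\otimes c_{\sigma(j)}=f(a'_j)\,b'_j\otimes c'_j.
\end{align}
Hence $b'_j\otimes c'_j=\lambda_j\,b_{\sigma(j)}\otimes c_{\sigma(j)}$ for a number $\lambda_j$.

Insert this into \eqref{eq:general} for every $j$, apply $g_i$ to the second factor and cancel $c_i\neq0$. The result is $a_i=\sum_{j:\,\sigma(j)=i}\lambda_ja'_j$. Since no $a_i$ vanishes, $\sigma$ is onto and thus a permutation. So $a_{\sigma(j)}=\lambda_ja'_j$, and the $j$-th term on the right of \eqref{eq:general} equals the $\sigma(j)$-th term on the left.
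\end{proof}

\section{Appendix}
\subsection{Connection to other output alphabets}
Allow the channels $V_1,\ldots,V_K$ to have arbitrary finite output alphabets, and let $p\in\mathfrak P_>([L])$. Suppose that $V_1$ and $V_2$ are injective matrices and that the distributions $r_i:=V_3\delta_i\otimes\ldots\otimes V_K\delta_i$ are pairwise different. Then Theorem \ref{thm:general} applies to $a_i=V_1\delta_i$, $b_i=V_2\delta_i$ and $c_i=p(i)r_i$.

Let $(p',W_1,\ldots,W_K)$ be any system with input alphabet $[L]$ and the same output. Its $j$-th term equals the $\sigma(j)$-th term of the first system, for a permutation $\sigma$. Taking the total mass and the marginals of this term gives $p'(j)=p(\sigma(j))$ and $W_k\delta_j=V_k\delta_{\sigma(j)}$ for all $k$. In particular, injective channels into a larger alphabet are identifiable; compare \cite[Theorem 3]{ns}.

\section{Open problems}
Smaller output alphabets: The form $f$ exists because one channel has $L$ independent columns. Kruskal's theorem also covers systems in which no channel does. We do not know whether a comparably short choice of contractions proves uniqueness there.

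\end{document}
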